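# Width-Independent Embeddings for Subspaces Under Soft Step Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a $k$-dimensional subspace of $\mathbb R^n$, and let $f$ be a soft step function such as Tanh, applied entrywise. Gajjar and Musco showed that a random linear map into $O(k\log(n/\epsilon)/\epsilon^2)$ dimensions preserves all norms in $f(Z)$ up to a factor $1\pm\epsilon$. We ask how far this can be improved by an arbitrary linear map, chosen with full knowledge of $Z$.

We show that $O(k/\epsilon^2)$ dimensions always suffice, with no dependence on $n$. We then construct subspaces for which every linear map needs $\Omega(k/\epsilon^2)$ dimensions whenever $\epsilon\ge k^{-O(1)}$, although $k$ dimensions would suffice without the nonlinearity. For fixed $k\ge3$ and $\epsilon\to0$, the optimal dimension lies between $\epsilon^{-2+6/(k+1)}$ and $\epsilon^{-2+6/(k+3)}$, up to logarithmic factors.

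## 1 Introduction

A known subspace is easy to compress: expressing its vectors in an orthonormal basis preserves their norms exactly. This paper measures how much of that advantage survives an entrywise nonlinearity.

### 1.1 Low-Distortion Embeddings

**Definition 1 (Relative Error Embedding).** A matrix $\Pi\in\mathbb R^{m\times n}$ is an *$\epsilon$-embedding* for $S\subseteq\mathbb R^n$ if $\big|\|\Pi y\|-\|y\|\big|\le\epsilon\|y\|$ for every $y\in S$.

Unmarked vector norms are Euclidean, and $0<\epsilon\le1/2$ throughout.

### 1.2 Subspaces Under Soft Step Nonlinearities

We study $S=f(Z)=\{f(x):x\in Z\}$. This is the output set of a neural network layer with $k$ inputs and width $n$, with no bound on weights or inputs.

**Definition 2 (Soft Step).** A function $f:\mathbb R\to\mathbb R$ is a *soft step* if:

1. It is nondecreasing, with finite limits $f_-$ and $f_+$ at $-\infty$ and $+\infty$.
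2. It has a Lipschitz derivative.
3. It satisfies $f(0)=0$ and $\gamma:=f'(0)>0$.

The relative error theorem of Gajjar and Musco [GM21, Theorem 2] comes with five examples. Four are soft steps: Tanh, ArcTan, SoftSign and SQNL. We discuss the fifth, ELU, in Section 3.1.

Let $m_f(k,\epsilon)$ be the least $m$ such that, for every $n$ and every subspace $Z\subseteq\mathbb R^n$ of dimension at most $k$, the set $f(Z)$ has an $\epsilon$-embedding with $m$ rows. To our knowledge, this quantity was not previously known to be finite.

### 1.3 Our Contributions

Our first result removes the width from the embedding dimension.

**Theorem 1 (Width-Independent Embedding).** For every soft step $f$ there is a constant $C$ such that
$$m_f(k,\epsilon)\le \frac{Ck}{\epsilon^2}\qquad\text{and}\qquad m_f(k,\epsilon)\le\epsilon^{-2+\frac6{k+3}}\big(k\log(2/\epsilon)\big)^C .$$

The first bound is optimal for all polynomially small errors.

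**Theorem 2 (Lower Bound for Large $k$).** For every soft step $f$ and every $\beta>0$ there is $c>0$ such that $m_f(k,\epsilon)\ge ck/\epsilon^2$ whenever $\epsilon\ge k^{-\beta}$.

The second bound has the right exponent, up to shifting $k$ by two.

**Theorem 3 (Lower Bound for Fixed $k$).** For every soft step $f$ and every $k\ge3$ there is $c>0$ such that
$$m_f(k,\epsilon)\ge c\,\epsilon^{-2+\frac6{k+1}}\big/\log^{12}(2/\epsilon).$$

The optimal exponent of $1/\epsilon$ is therefore $2-6/k+O(1/k^2)$. The hard sets in both lower bounds are nearly incompressible: every $\epsilon$-embedding for them has at least $n/4$ rows.

| Linear Map | Regime | Embedding Dim. | Reference |
|---|---|---|---|
| Gaussian | all | $O(k\log(n/\epsilon)/\epsilon^2)$ | [GM21] |
| Chosen from $Z$ | all | $O(k/\epsilon^2)$ | Thm. 1 |
| Any | $\epsilon\ge k^{-O(1)}$ | $\Omega(k/\epsilon^2)$ | Thm. 2 |
| Chosen from $Z$ | fixed $k$ | $\tilde O(\epsilon^{-2+6/(k+3)})$ | Thm. 1 |
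| Any | fixed $k\ge3$ | $\tilde\Omega(\epsilon^{-2+6/(k+1)})$ | Thm. 3 |

*Table 1: Relative error embeddings for Tanh, ArcTan, SoftSign and SQNL.*

### 1.4 Related Work

Embeddings for network outputs underlie compressed sensing with generative models [BJPD17]. Recent work extends the method of [GM21] to ReLU networks with a sigmoid output [SPY26], again with a logarithmic dependence on width. Row sampling for the Tukey loss, which resembles $\|f(x)\|^2$, uses knowledge of $Z$, but the bounds of [CWW19] are polylogarithmic in $n$.

Nelson and Nguyễn [NN14] prove an $\Omega(k/\epsilon^2)$ bound for *oblivious* subspace embeddings, and [MMM+23] proves oblivious bounds for sparse regression. These arguments hide the instance from the map, so they do not apply here. Larsen and Nelson [LN16] allow the map to see the data, but their hard point set is chosen freely. The lower bounds of [KKP19, LS20] concern signal recovery for specially built ReLU or Lipschitz generators. Our bounds must extract all their constraints from the norms of vectors $f(x)$.

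We use several earlier ideas. Lemma 1 is essentially the structural theorem of [CWW19], and inequality (1) is the uniform sampling argument of [CLM+15]. Lemma 2 builds on Haussler's packing bound [Hau95]. Lemma 3 is a variant of Jain's rank reduction by matrix partial coloring [Jai26], combined with the dimension count of [Bar95, Pat98] and a regularized potential in the spirit of [PV23]. The lower bounds use polynomial designs [NW94] and the Fourier method of geometric discrepancy [Mat99].

## 2 The Structure of a Transformed Subspace

In Sections 2 and 3, the constants in $C$, $\lesssim$ and $\asymp$ depend only on $f$. Let $N(T,\eta)$ be the smallest size of an $\eta$-net contained in $T$. A soft step is Lipschitz and satisfies $f(t)^2\asymp\min(t^2,1)$. Hence
$$\|f(x)\|^2\asymp\phi(x):=\sum_i\min(x_i^2,1).$$

For $R\subseteq[n]$, put $\tau_i(R)=\sup_{x\in Z}x_i^2/\|x_{R\cup\{i\}}\|^2\in[0,1]$, with $0/0=0$. For $i\in R$ these are the leverage scores of $Z$ restricted to $R$, so they sum to at most $k$. Also, $\tau_i(R)$ does not depend on whether $i\in R$. Thus, if $R$ is sampled from a set $U$ by keeping each element independently with probability $p$,
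$$\mathbb E\sum_{i\in U}\tau_i(R)\le k/p.\tag{1}$$

We first order the coordinates by the scale at which they can leave the linear region of $f$.

**Lemma 1.** Let $s_i=\inf\{\phi(x):x\in Z,\ x_i=1\}\in[1,\infty]$. Then $\min(x_i^2,1)\le\phi(x)/s_i$ for all $x\in Z$. For $s\ge1$, at most $8ks$ indices have $s_i<s$.

*Proof.* The first claim follows from $\phi(x/x_i)\le\phi(x)/\min(x_i^2,1)$. For the second, sample $R$ from $[n]$ with $p=1/(2s)$. If $s_i<s$, take $x\in Z$ with $x_i=1$ and $\phi(x)<s$. With probability at least $1/2$ we have $\phi(x_{R\setminus\{i\}})<1$. In that case $\|x_{R\setminus\{i\}}\|^2<1$, so $\tau_i(R)\ge1/2$. Thus $\mathbb E\tau_i(R)\ge1/4$, and (1) finishes the proof. ∎

Next we show that each scale has covering numbers independent of $n$.

**Lemma 2.** For $s>0$ and $0<\eta\le1$,
$$N\big(\{f(x):x\in Z,\ \phi(x)\le s\},\ \eta\sqrt s\big)\le(C/\eta)^{2k}.$$

*Proof.* Repeating all coordinates equally often multiplies $\phi$ and all squared distances by the same factor, so assume $s\ge2k$. Let $X\subseteq\{x\in Z:\phi(x)\le s\}$ be a finite set with $\eta\sqrt s$-separated images under $f$. It suffices to bound $|X|$.

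Sample $R$ from $[n]$ with $p=k/s$, and fix $x\in X$. At most $s$ coordinates have $|x_i|>1$, and $R$ avoids them with probability at least $(1-p)^s\ge4^{-k}$. Conditioned on this, $\mathbb E\|x_R\|^2\le k$, and $\mathbb E\sum_i\tau_i(R)\le2s$ by (1). By Markov's inequality and averaging, some $R$ satisfies $\sum_i\tau_i(R)\le8s$ and has $\|x_R\|^2\le4k$ for at least a $4^{-k}/2$ fraction of $X$.

Let $B=\{i:\tau_i(R)>1/2\}$, so $|B|\le16s$. For $i\notin B$ we have $x_i^2\le2\tau_i(R)\|x_R\|^2$ on $Z$. So $x_R\mapsto x_{B^c}$ is a well-defined linear map with squared Frobenius norm at most $16s$. The retained vectors $x_{B^c}$ therefore lie in an ellipsoid with semiaxes $a_1,\dots,a_k$ satisfying $\sum a_j^2\le64ks$. By volume comparison and the AM–GM inequality, this ellipsoid is covered by $\prod_j\sqrt{2(1+4a_j^2/s)}\le C^k$ balls of radius $\sqrt s$. Thus there are a center $o$ and a set $X'\subseteq X$ with $|X'|\ge C^{-k}|X|$ on which $u(x)=(x_{B^c}-o)/\sqrt s$ has norm at most one.

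Draw a random affine function $h$ on $Z$ as follows. With probability $1/2$, let $h(x)=x_i-t$, where $i$ is uniform in $B$ and $t$ has density $f'/(f_+-f_-)$. Otherwise, or if $B$ is empty, let $h(x)=\langle g,(u(x),1)\rangle$ with $g$ standard Gaussian. For distinct $x,x'\in X'$, the signs of $h(x)$ and $h(x')$ differ with probability
$$\gtrsim\frac{\|f(x_B)-f(x'_B)\|_1}{s}+\|u(x)-u(x')\|\gtrsim\frac{\|f(x)-f(x')\|^2}{s}\ge\eta^2,$$
since $f$ is bounded and Lipschitz.

The sets $\{h:h(x)>0\}$, for $x\in Z$, have VC dimension at most $k$. By [Hau95], if members of such a family pairwise differ on probability at least $\delta$, there are at most $e(k+1)(2e/\delta)^k$ of them. Hence $|X'|\le(C/\eta)^{2k}$. ∎

## 3 Width-Independent Embeddings

We embed a limited range of scales at a time, and then arrange for distant scales to reuse the same target dimensions. The exponent in Theorem 1 comes from the fact that $m$ rows can preserve about $m^2$ norms exactly.

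**Lemma 3.** Let $E\subseteq\mathbb R^n$ have at most $m^2/16$ elements, and let $v_1,v_2,\ldots\in\mathbb R^n$. There is $\Gamma\in\mathbb R^{m\times n}$ with $\|\Gamma u\|=\|u\|$ for all $u\in E$ and, for all $i,j$,
$$|\langle\Gamma v_i,\Gamma v_j\rangle-\langle v_i,v_j\rangle|\lesssim m^{-1/2}\log^6(2ij)\,\|v_i\|\|v_j\|.$$

*Proof.* We reduce the dimension in steps. Suppose the current images lie in $\mathbb R^r$ with $r>m$. Let $\hat v_i$ be the normalized image of $v_i$, or zero if that image vanishes. Let $X$ maximize
$$\Phi(X)=\|X\|_F^2-r\log\sum_{i,j}(ij)^{-2}\cosh\Big(\tfrac{\sqrt r}4\,\hat v_i^TX\hat v_j\Big)$$
over symmetric matrices with $\|X\|_{op}\le1$ and $u^TXu=0$ for each $u$ in the image of $E$.

Suppose at least $r/2$ eigenvalues of $X$ lie in $(-1,1)$. Symmetric matrices supported on their eigenspace then give a linear space of feasible perturbation directions, of dimension at least $r^2/8-m^2/16\ge r^2/16$. The Hessian of the logarithm is the covariance of a distribution on vectors of squared norm at most $r/16$. So the Hessian of $\Phi$ has trace at least $r^2/8-r^2/16>0$ on this space, contradicting maximality.

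Since $\Phi$ is even, we may therefore assume that at least $r/4$ eigenvalues equal $-1$. We apply $(I+X)^{1/2}$, which has rank at most $3r/4$ and preserves the required norms.

From $\Phi(X)\ge\Phi(0)$ and $\|X\|_F^2\le r$, the sum inside the logarithm is at most $e(\pi^2/6)^2<8$. Hence
$$|\hat v_i^TX\hat v_j|\le\min\{1,\ 16\log(2ij)/\sqrt r\}.\tag{2}$$
The dimensions decrease geometrically. Steps with $r\ge\log^2(2i)$ together multiply the squared norm of $v_i$ by $O(1)$. Each remaining step at most doubles it, for a total factor $O(\log^5(2i))$, because $2\log_{4/3}2<5$. Summing (2) over all steps, with these bounds on the norms, proves the lemma. ∎

**Lemma 4.** Let $T$ be a subset of the unit ball containing $0$. Suppose $N(T,\eta)\le L(C/\eta)^{2k}$ for all $\eta\le1$, where $L\ge2$. Let $V$ be a subspace of dimension at most $k$. There is a linear map $\Gamma$, isometric on $V$, with $\big|\|\Gamma u\|^2-\|u\|^2\big|\le\epsilon$ on $T$. Its number of rows can be bounded by either of
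$$O\big((k+\log L)/\epsilon^2\big),\qquad \epsilon^{-2k/(k+3)}\big(kL\log(2/\epsilon)\big)^{O(1)}.$$

*Proof.* Let $P$ be an orthogonal projection. The map $u\mapsto(Pu,\Gamma'(I-P)u)$ is isometric on the range of $P$, and its error on $u$ equals the error of $\Gamma'$ on $(I-P)u$. Projection does not increase covering numbers. So we may ignore $V$ at a cost of $k$ rows.

For the first bound, take $\Gamma$ with independent $\mathcal N(0,1/m)$ entries. The matrix deviation inequality and Dudley's inequality [Ver18, Chapters 8 and 9] give
$$\mathbb E\sup_{u\in T}\big|\|\Gamma u\|-\|u\|\big|\lesssim\frac1{\sqrt m}\int_0^1\sqrt{\log N(T,\eta)}\,d\eta\lesssim\sqrt{\frac{k+\log L}m}.$$

For the second, let $m\ge16$, and set
$$\eta_1=C(L/m)^{1/(2k)},\qquad\eta_2=C(16L/m^2)^{1/(2k)}\le\eta_1.$$
Using $m$ rows, split off the span of an $\eta_1$-net as above. The remaining set $T'$ has radius at most $\eta_1$. For $t\ge0$, take a $2^{-t}\eta_2$-net $E_t$ of $T'$ with $|E_t|\le4^{kt}m^2/16$. Apply Lemma 3 with $E=E_0$ and the sequence that lists $E_0$, then $E_1-E_0$, then $E_2-E_1$, and so on.

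Every $u\in T'$ equals $u_0+\sum_{t\ge1}(u_t-u_{t-1})$, where $u_t\in E_t$, $\|u_0\|\le\eta_1$ and $\|u_t-u_{t-1}\|\le3\cdot2^{-t}\eta_2$. The $t$-th term has an index $i$ with $\log(2i)\lesssim(t+1)k\log m$. Expand $\|\Gamma u\|^2-\|u\|^2$ bilinearly. The $(u_0,u_0)$ term vanishes, so the error is
$$\lesssim m^{-1/2}(k\log m)^6\eta_1\eta_2\lesssim L(k\log m)^6\,m^{-(k+3)/(2k)}.$$
This is at most $\epsilon$ for $m$ of the stated size. ∎

*Proof of Theorem 1.* Coordinates with $s_i=\infty$ vanish on $Z$, and we discard them. Let $\Lambda$ be the least power of two that is at least $k/\epsilon^4$. For $j\in\mathbb Z$, define the block
$$B_j=\{i:\Lambda^j\le s_i<\Lambda^{j+1}\},$$
and write $x^j=x_{B_j}$. Lemma 1 gives $|B_j|\le8k\Lambda^{j+1}$. Empty blocks are ignored below.

**Embedding one block.** Let $T_j$ consist of the following vectors, for $x\in Z$:

- (a) $f(x^j)/\sqrt s$, where $s\in[\Lambda^{j-1},\Lambda^{j+2}]$ is a power of two and $\phi(x)\le s$;
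- (b) $f(x^j)/\sqrt{|B_j|}$;
- (c) $(f(x^j)-\gamma x^j)/(\theta^{3/2}\Lambda^{j/2})$, where $\theta\in\{\frac12,\frac14,\dots\}$ and $\phi(x)\le\theta^2\Lambda^j$.

Lemma 2 covers (a). Applied to $Z$ restricted to $B_j$, it also covers (b).

In (c), Lemma 1 gives $\|x^j\|_\infty\le\theta$, and hence $\|x^j\|\le\theta\Lambda^{j/2}$. The function $f(t)-\gamma t$ is $O(\theta)$-Lipschitz on $[-\theta,\theta]$. So for each $\theta$, the set in (c) is the image of part of a unit ball of dimension at most $k$, under an $O(\sqrt\theta)$-Lipschitz map fixing $0$. Only $O(\log(2/\eta))$ of these sets leave the ball of radius $\eta$, and each has an $\eta$-net of size $(C/\eta)^k$.

A constant multiple of $T_j$ thus satisfies Lemma 4 with $L=O(\log\Lambda)$. We obtain maps $\Gamma_j:\mathbb R^{B_j}\to\mathbb R^{m_0}$ that have error $O(\epsilon)$ on $T_j$ and are isometric on $\{x^j:x\in Z\}$.

**Combining the blocks.** Choose linear isometries $U_j:\mathbb R^{m_0}\to\mathbb R^{3m_0+k}$ in order of decreasing $j$. Make the range of $U_j$ orthogonal to the ranges of $U_{j+1}$ and $U_{j+2}$, and to
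$$\Big\{\sum_{l\ge j+3}U_l\Gamma_lx^l:x\in Z\Big\}.$$
This is possible because the last space has dimension at most $k$. Set $\Pi y=\sum_jU_j\Gamma_jy^j$.

**Bounding the error.** Fix $0\ne x\in Z$, write $\phi=\phi(x)$, and choose $J$ with $\Lambda^J\le\phi<\Lambda^{J+1}$. Approximate $y=f(x)$ by
$$\tilde y^j=\begin{cases}0&j\le J-2,\\ f(x^j)&|j-J|\le1,\\ \gamma x^j&j\ge J+2.\end{cases}$$
By construction, each vector $U_j\Gamma_j\tilde y^j$ is orthogonal to the sum of those with larger index. Using (a) on the three middle blocks and the isometry on later ones,
$$\|\Pi\tilde y\|^2=\sum_j\|\Gamma_j\tilde y^j\|^2=\|\tilde y\|^2\pm O(\epsilon\phi).$$
Now use (b) on the earlier blocks, and (c) with $\theta\asymp\sqrt{\phi/\Lambda^j}$ on the later ones:
$$\|y-\tilde y\|+\|\Pi(y-\tilde y)\|\lesssim\sum_{j\le J-2}\sqrt{k\Lambda^{j+1}}+\sqrt\phi\sum_{j\ge J+2}\Big(\frac\phi{\Lambda^j}\Big)^{1/4}\lesssim\epsilon\sqrt\phi .$$
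Since $\phi\asymp\|y\|^2$, the map $\Pi$ is an $O(\epsilon)$-embedding. Rescale $\epsilon$ by a constant.

The second bound of Lemma 4 gives the second claim of the theorem. Its first bound gives $O((k+\log\log(2/\epsilon))/\epsilon^2)$ rows, which proves the first claim when $k\ge\log\log(2/\epsilon)$. For smaller $k$, the second claim already gives $O(1/\epsilon^2)$. ∎

### 3.1 Example Nonlinearities

**Tanh, ArcTan, SoftSign, SQNL.** Their derivatives are $\operatorname{sech}^2t$, $(1+t^2)^{-1}$, $(1+|t|)^{-2}$ and $\max(1-|t|/2,0)$. Each is nonnegative, integrable, Lipschitz and equal to one at zero. So all three theorems apply.

A Gaussian matrix cannot give Theorem 1 for these functions. Let $Z$ be spanned by $(M^{-1},\dots,M^{-n})$. As $M\to\infty$, the set $f(Z)$ approaches every vector $f_+\cdot(1,\dots,1,0,\dots,0)$. By the law of the iterated logarithm, a Gaussian matrix with a fixed number of rows has unbounded distortion on these vectors as $n\to\infty$.

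**ELU.** This function is unbounded, and no width-independent bound holds for it. As in [KKP19], the reason is that it generates sparse vectors. Let $Z$ consist of the polynomials of degree at most four, evaluated on $[n]$. For $x_t=1-2(t-i)^2(t-j)^2$, the vector $f(\lambda x)/\lambda$ tends to the indicator of $\{i,j\}$ as $\lambda\to\infty$. By the parallelogram law, the columns of any $0.1$-embedding have norm at most $1.1$ and pairwise distance at least $0.9$. This forces $m=\Omega(\log n)$.

## 4 A Lower Bound for Large $k$

Both lower bounds start from the same observation. Let $\Pi\in\mathbb R^{m\times n}$ be an $\epsilon$-embedding for $S=f(Z)$, and put $Q=\Pi^T\Pi-I$. For symmetric $M$, write $[M]=\sup_{y\in\bar S}|y^TMy|$, where $\bar S$ is the closure of $S$. Since $f$ is bounded,
$$[Q]\lesssim\epsilon n.\tag{3}$$
Any principal $n'\times n'$ submatrix $Q'$ has eigenvalue $-1$ with multiplicity at least $n'-m$, so
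$$m\ge n'-\|Q'\|_F^2.\tag{4}$$
We choose $Z$ so that (3) forces a small Frobenius norm.

In this section, constants may also depend on $\beta$. Taking $Z=\mathbb R^k$ gives $m_f(k,\epsilon)\ge k$. We may therefore assume that $\epsilon$ is small, and hence that $k$ is large.

Set $d=\lceil4\beta\rceil+1$ and $q=3d$. Let $K$ be the largest power of two at most $k/q$, so $K\ge\max(q,\sqrt k)$. Let $N=\lfloor c_0/\epsilon^2\rfloor\le K^{d-1}$, where $c_0$ is a small constant.

Among polynomials of degree less than $d$ over $\mathbb F_K$, take $N$ cosets of the constants. These $n=KN$ polynomials index our coordinates. Write $p_1,\dots,p_q$ for the values of $p$ at $q$ fixed distinct points. Each *class* $\{p:p_s=j\}$ has exactly $N$ members. Define
$$Z=\Big\{x:\ x_p=\sum_{s=1}^qz_s(p_s)\ \text{ for some }z_1,\dots,z_q:\mathbb F_K\to\mathbb R\Big\}.$$
Then $\dim Z\le qK\le k$.

Distinct polynomials agree at fewer than $d$ points. Thus $Q=D+Q^{(1)}+\dots+Q^{(d)}$, where $D$ is diagonal and $Q^{(s)}$ holds the entries $(p,p')$ whose first disagreement is at point $s$.

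**Lemma 5.** We have $[D]\lesssim\epsilon n$ and $[Q^{(s)}]\lesssim\epsilon n$ for each $s$.

*Proof.* Fix $s$ and a symmetric $M$, and let $M'$ keep only the entries with $p_s\ne p'_s$. Given $y\in S$, modify the classes $\{p:p_s=j\}$ independently. With probability $\theta$, leave a class unchanged. Otherwise make all its entries $f_+$ or all $f_-$, with probabilities that give mean zero. The resulting vector $\tilde y$ lies in $\bar S$, as we can send $z_s(j)\to\pm\infty$.

Now $\mathbb E[\tilde y^TM\tilde y]$ is a quadratic in $\theta$ with leading coefficient $y^TM'y$. Evaluating at $\theta=0,\frac12,1$ gives $[M']\le8[M]$. Apply this to $Q$ with $s=1$, then to $Q-Q^{(1)}$ with $s=2$, and so on. ∎

For signs $\sigma_1,\dots,\sigma_q:\mathbb F_K\to\{\pm1\}$, put $\chi_p=\prod_s\sigma_s(p_s)$. Define
$$F_{0,j}=\sum_{p:\,p_1=j}D_{pp}\chi_p,\qquad F_{s,j}=\sum_{p:\,p_s=j}\sum_{p'}Q^{(s)}_{pp'}\chi_p\chi_{p'}\quad(1\le s\le d).$$

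**Lemma 6.** For all choices of signs and all $0\le s\le d$, we have $\sum_j|F_{s,j}|\lesssim\epsilon n$.

*Proof.* Let $\omega_j\in\{\pm1\}$ be the sign of $F_{s,j}$.

Suppose $s\ge1$, and let $t_p$ count the $s'\ne s$ with $\sigma_{s'}(p_{s'})=-1$. For any half-integers $b_j$, the vector $(t_p-b_{p_s})_p$ lies in $Z$. Scaling it up shows that $y=(g_{p_s}(t_p))_p$ lies in $\bar S$ for any nondecreasing functions $g_j:\{0,\dots,q\}\to\{f_-,f_+\}$. The form $y^TQ^{(s)}y$ is affine in each $g_j$. So the bound $[Q^{(s)}]$ on its absolute value extends to all nondecreasing $g_j$ with values in $[f_-,f_+]$.

Fix a strictly increasing $g$ with values in $(f_-,f_+)$. For a small constant $c>0$, the four choices
$$g_j(t)=g(t)+c(\pm\omega_j\pm1)\sigma_s(j)(-1)^t$$
are all allowed. The alternating sum of the four values of $y^TQ^{(s)}y$ is $8c^2\sum_j\omega_jF_{s,j}$. Lemma 5 gives the claim.

For $s=0$, let $t_p$ count all $s'$ with $\sigma_{s'}(p_{s'})=-1$. For each $l\in\{0,\dots,q\}$, as $\lambda\to\infty$,
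$$f\big(\lambda(t_p-l+\tfrac12)\big)^2-f\big(\lambda(t_p-l)\big)^2\to f_+^2\,\mathbf 1[t_p=l].$$
Multiplying by $(-1)^lD_{pp}$ and summing gives $|\sum_pD_{pp}\chi_p|\lesssim[D]$ for every choice of signs. Apply this with $\sigma_1(j)$ replaced by $\omega_j\sigma_1(j)$. ∎

*Proof of Theorem 2.* Choose all signs independently and uniformly. The $\chi_p$ are then four-wise independent, since a polynomial agrees with three others at no more than $3(d-1)<q$ points in total. Hence $\mathbb EF_{s,j}^2$ is the sum of the squared matrix entries that appear in $F_{s,j}$.

A polynomial $F$ of degree at most $2q$ in independent signs satisfies $\|F\|_{L_2}\le e^{2q}\|F\|_{L_1}$ [OD14, Theorem 9.22]. So Lemma 6 gives $\sum_j\|F_{s,j}\|_{L_2}\le C\epsilon n$.

For each $s$, delete the classes with $\|F_{s,j}\|_{L_2}>2(d+1)C\epsilon n/K$. This removes at most $n/2$ coordinates in total. The remaining principal submatrix satisfies
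$$\|Q'\|_F^2\lesssim\epsilon^2n^2/K\le c_0n.$$
For small $c_0$, (4) gives $m\ge n/4\gtrsim k/\epsilon^2$. ∎

## 5 A Lower Bound for Fixed $k$

With few inputs, we can no longer give each class of coordinates its own bias. We instead isolate the entries of $Q$ in frequency space. Constants may now depend on $f$ and $k$, and $n$ is large.

Put $r=k-2$. For points $p_a$ on the unit sphere $\mathbb S^r\subset\mathbb R^{k-1}$, let $\ell_{ab}$ be the line through $p_a$ and $p_b$. Let $x_{ab}(h)$ be the point at distance $h$ from $p_a$ towards $p_b$. Three distinct points on the sphere have circumradius at most one, so the law of sines gives
$$\sin\angle p_bp_ap_c\ge\tfrac12\|p_b-p_c\|,\qquad \operatorname{dist}(p_a,\ell_{bc})\ge\tfrac12\|p_a-p_b\|\|p_a-p_c\|.\tag{5}$$

We need every line to have a portion, close to one endpoint, that all other lines avoid.

**Lemma 7.** There are points $p_1,\dots,p_n\in\mathbb S^r$, at pairwise distance at least $\rho\asymp n^{-1/r}$, with the following property. For all $a\ne b$ there is a set $I_{ab}\subseteq[\rho/4,\rho/2]$ of measure $\gtrsim\rho/\log^2n$ such that
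$$\operatorname{dist}(x_{ab}(h),\ell_{cd})\ge\delta:=\rho^2/\log^4n$$
for all $h\in I_{ab}$ and all pairs $\{c,d\}\ne\{a,b\}$.

*Proof.* Sample $2n$ independent uniform points. A point *survives* if no other lies within distance $\rho$. If $\rho$ is a small multiple of $n^{-1/r}$, at least $n$ points survive with probability at least $1/2$.

Let $u=\lceil\log n\rceil$, $t=2u^2$ and $\Delta=\rho/(4t)$. Fix $a,b$ and a shift $h_0\in[\rho/4,\rho/4+\Delta)$. Consider the $t$ test points $x_{ab}(h_0+l\Delta)$, for $0\le l<t$. A pair other than $\{a,b\}$ *blocks* a test point if its line passes at distance less than $\delta$. We bound the probability that $a,b$ survive and every test point is blocked by a pair of survivors.

By (5), a pair of survivors sharing one index with $\{a,b\}$ stays at distance at least $\rho^2/8$ from the test points. No other pair $\{c,d\}$ of survivors blocks two test points. Otherwise extrapolating along $\ell_{ab}$ would give $\operatorname{dist}(p_a,\ell_{cd})\le(4t+1)\delta<\rho^2/2$, contrary to (5). So there are $t$ distinct blocking pairs that avoid $a$ and $b$. Viewed as edges of a graph, they contain a star or a matching with $u$ edges.

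Condition on $p_a,p_b$. Every survivor $p_c\ne p_a$ has distance at least $\rho/2$ from each test point $x$. Given such a $p_c$, the positions of $p_d$ for which $\{c,d\}$ blocks $x$ form a set of diameter at most $4\delta/\|p_c-x\|$, by (5). This set has probability $O((\delta/\|p_c-x\|)^r)$. That is always $O((\delta/\rho)^r)$, and its integral over these positions of $p_c$ is $O(\delta^r\log n)$. A union bound over stars and matchings gives probability at most
$$2n\big(Cnt(\delta/\rho)^r\big)^u+\big(Cn^2t\,\delta^r\log n\big)^u=n^{-\omega(1)}.$$

Integrate over $h_0$ and apply Markov's inequality. With probability $1-o(1)$, every surviving pair has an unblocked test point for at least half of the shifts. This gives $|I_{ab}|\ge\Delta/2$. Keep any $n$ survivors. ∎

Use the unit weight vectors $w_a=(1,p_a)/\sqrt2$, and let $Z=\{(\langle w_a,z\rangle)_a:z\in\mathbb R^k\}$. Write $E_{cd}=\operatorname{span}(w_c,w_d)$. Since $\ell_{cd}$ meets the unit ball,
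$$\operatorname{dist}((1,x),E_{cd})\ge\operatorname{dist}(x,\ell_{cd})/\sqrt2\qquad(c\neq d).\tag{6}$$
The distance bounds derived from (6) below also hold for $E_{cc}$, which is contained in every $E_{cd}$. Let $\Pi$ and $Q$ be as in Section 4, and let $z\sim\mathcal N(0,I_k)$.

**Lemma 8.** $\sum_{a\ne b}Q_{ab}^2\lesssim\epsilon^2n^2\rho^{-3}\log^{12}n+o(1)\|Q\|_F^2$.

*Proof.* Let $\kappa(t)=\lim_{\lambda\to\infty}f(\lambda t)$, a step function with jump $J=f_+-f_-$. Define
$$K_{cd}(\xi)=\mathbb E\big[\kappa(\langle w_c,z\rangle)\kappa(\langle w_d,z\rangle)e^{-\mathrm i\langle\xi,z\rangle}\big],\qquad H(\xi)=\sum_{c,d}Q_{cd}K_{cd}(\xi).$$
By (3) and Plancherel's theorem, $\int|H|^2\lesssim\epsilon^2n^2$. The component of $\xi$ orthogonal to $E_{cd}$ contributes a factor $\exp(-\operatorname{dist}(\xi,E_{cd})^2/2)$ to $K_{cd}(\xi)$.

Put $A=(\log n)/\delta$. For $a<b$, let
$$\Omega_{ab}=\big\{\lambda(1,x_{ab}(h))+v:\ \lambda\in[A,2A],\ h\in I_{ab},\ v\perp E_{ab},\ \|v\|\le1\big\}.$$
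Its volume is $\gtrsim A^2\rho/\log^2n$, and at most polynomial in $n$. By Lemma 7 and (6), it has distance at least $\frac12\log n$ from every $E_{cd}$ with $\{c,d\}\ne\{a,b\}$. So the regions are disjoint, and on $\Omega_{ab}$,
$$|H(\xi)-2Q_{ab}K_{ab}(\xi)|\le n^{-\omega(1)}\|Q\|_F.\tag{7}$$

We claim that $|K_{ab}(\xi)|\asymp1/(A^2\rho)$ on $\Omega_{ab}$. We may take $v=0$. Let $\nu=\langle w_a,w_b\rangle$ and $\sigma=\sqrt{1-\nu^2}\asymp\|p_a-p_b\|\ge\rho$. Write $\xi=(\alpha w_a+\beta w_b)/\sigma$. The definition of $\Omega_{ab}$ gives $\alpha\asymp A\sigma$ and $\beta\asymp A\rho$. Substituting $\langle w_a,z\rangle=\sigma x$ and $\langle w_b,z\rangle=\sigma y$ gives $K_{ab}(\xi)=\frac\sigma{2\pi}\mathcal I(g)$, where
$$g(x,y)=e^{-(x^2-2\nu xy+y^2)/2},\qquad\mathcal I(g)=\iint\kappa(x)\kappa(y)g(x,y)e^{-\mathrm i(\alpha x+\beta y)}dx\,dy.$$
Integration by parts in both variables yields
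$$\begin{aligned}-\alpha\beta\,\mathcal I(g)={}&J^2g(0,0)+J\int\kappa(y)g_y(0,y)e^{-\mathrm i\beta y}dy\\&+J\int\kappa(x)g_x(x,0)e^{-\mathrm i\alpha x}dx+\mathcal I(g_{xy}).\end{aligned}$$
The single integrals are Fourier transforms of functions of bounded variation, so they are $O(1/\beta)$ and $O(1/\alpha)$. All derivatives of $g$ of order at most four are $O(\sqrt g)$, and $\iint\sqrt g=4\pi/\sigma$. The same identity applied to $g_{xy}$ therefore gives $\mathcal I(g_{xy})=O(1/(\alpha\beta\sigma))=o(1)$. Thus $|K_{ab}(\xi)|\asymp\sigma/(\alpha\beta)\asymp1/(A^2\rho)$, as claimed.

Use (7) to bound $\int_{\Omega_{ab}}|H|^2$ from below, and sum over $a<b$. This gives
$$\sum_{a<b}Q_{ab}^2\lesssim(A^2\rho\log^2n)\,\epsilon^2n^2+o(1)\|Q\|_F^2.$$
Finally, $A^2\rho\log^2n=\rho^{-3}\log^{12}n$. ∎

The step function $\kappa$ need not detect the diagonal of $Q$: for Tanh, $\kappa^2=1$ almost everywhere. For the diagonal we use the transition region of $f$.

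**Lemma 9.** $\sum_aQ_{aa}^2\lesssim\epsilon^2n^2\rho^{-3}+o(1)\|Q\|_F^2$.

*Proof.* There is no identity $f^2=P_0+P_1f$ on $\mathbb R$ with polynomials $P_0,P_1$. If $P_1$ were nonconstant, the rational function $-P_0/P_1$ would have different finite limits $f_\pm$ at $\pm\infty$. If $P_1$ were constant, then $P_0$ would be bounded, hence constant, and $f$ would take at most two values.

Let $M=2k$. By finite dimensionality, there is a bounded interval on which $f^2$ is outside the span of $\{t^j,\ t^jf(t):0\le j<M\}$. Orthogonal projection in $L_2$ of this interval gives a bounded, compactly supported $\psi$ with
$$\int\psi f^2=1,\qquad\int t^j\psi=\int t^j\psi f=0\quad(0\le j<M).$$
Both $\psi$ and $\psi f$ are therefore $M$-th derivatives of bounded, compactly supported functions.

Put $R=\rho^{-3}$ and $X_a=R\langle w_a,z\rangle$. If $a\notin\{c,d\}$, then (5) and (6) give a vector $v\perp E_{cd}$ with $\langle v,w_a\rangle=1$ and $\|v\|\le4/\rho^2$. Integrate by parts $M$ times in direction $v$, moving the derivatives onto the Gaussian density. For $\zeta\in\{\psi,\psi f\}$ and any bounded $F$, this gives
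$$\big|\mathbb E[\zeta(X_a)F(X_c,X_d)]\big|\lesssim(\|v\|/R)^M\|F\|_\infty\lesssim\rho^M\|F\|_\infty.\tag{8}$$

Let $G=\sum_{c,d}Q_{cd}f(X_c)f(X_d)$ and $T_a=\mathbb E[G\,\psi(X_a)]$. Inequality (8) applies to every term except $(c,d)=(a,a)$. Hence
$$T_a=\mu Q_{aa}+O(n\rho^M\|Q\|_F),\qquad\mu=\mathbb E[(\psi f^2)(X_a)]\asymp1/R.$$
The Gram matrix of the functions $\psi(X_a)$ has diagonal entries $O(1/R)$ and, by (8), off-diagonal entries $O(\rho^M)$. Since $n\rho^M\lesssim1/R$, its operator norm is $O(1/R)$. Thus $\sum_aT_a^2\lesssim\mathbb E[G^2]/R\lesssim\epsilon^2n^2/R$. It follows that
$$\sum_aQ_{aa}^2\lesssim R\epsilon^2n^2+R^2n^3\rho^{2M}\|Q\|_F^2,$$
and $R^2n^3\rho^{2M}\asymp\rho^k=o(1)$. ∎

*Proof of Theorem 3.* Adding Lemmas 8 and 9 gives
$$\|Q\|_F^2\lesssim n\cdot\epsilon^2n^{(k+1)/(k-2)}\log^{12}n.$$
Take $n=\lfloor c_0\,\epsilon^{-2(k-2)/(k+1)}/\log^{12}(2/\epsilon)\rfloor$ with $c_0$ small. For small $\epsilon$, this $n$ is large and $\|Q\|_F^2\le n/2$. So (4) gives $m\ge n/2$. For the remaining $\epsilon$, the claim follows from $m_f(k,\epsilon)\ge1$ by decreasing $c$. ∎

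## 6 Conclusions and Future Work

For soft steps, knowing the subspace removes all dependence on the width. For polynomially small errors, the remaining cost is $\Theta(k/\epsilon^2)$, the same as for an unknown linear subspace.

Our results concern norms, as does the relative error theorem of [GM21]. The width independence cannot extend to pairwise distances, which compressed sensing uses. For the polynomial subspace of Section 3.1, differences of soft step outputs approach multiples of all indicators of one or two coordinates, so $\Omega(\log n)$ rows are needed.

Two questions remain open. The first is the exact exponent for each fixed $k\ge3$, between $2-6/(k+1)$ and $2-6/(k+3)$. The second is how small $\epsilon$ must be, as a function of $k$, before $m_f(k,\epsilon)$ becomes $o(k/\epsilon^2)$.
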